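\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\bmin}{b_{\min}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{Release Schedules for Multi-Source Multi-Sink\\ Nash Flows Over Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the multi-source multi-sink model of Sering and Skutella, selfish users wait in a
common line. Each user has a fixed destination and chooses a source and a route through
a network of deterministic queues. We ask how close these users can be brought to a
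quickest transshipment by a planner who only decides in which order, and at which times,
they are released. For $m$ sinks and smallest demand share $d_{\min}$, we prove that some
schedule makes every Nash flow over time finish within a factor
$O(1+\log\min\{m,\log(2/d_{\min})\})$ of the optimum, regardless of the size of the
network. For equal demands this is $O(\log\log m)$. The schedule comes from a fixed-point
argument. We also give an explicit rule with factor $O(\log^2 m)$, which uses only the
demands, the optimal time horizon, and the current arrival times at the sinks. If the
users are not reordered, the factor can be $\Omega(m)$. If they are tied to $n$ prescribed
sources, it can be $\Omega(\sqrt n)$ for every schedule.
\end{abstract}

\section{Introduction}

After a large event, or when a site has to be cleared, many people set out for different
destinations at once. An authority can rarely dictate their routes or charge them for each
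road. What it often can do is call them up group by group. We study how much this weak
instrument achieves when every user, once released, takes a fastest route.

\paragraph{Transshipments over time.}
The benchmark is a centrally planned flow in a network with capacities and transit times.
Ford and Fulkerson~\cite{FF58} solved the case of one source and one sink. With several
terminals, the task of meeting all demands as early as possible is the quickest
transshipment problem. Hoppe and Tardos~\cite{HT00} gave the first polynomial algorithm
for it; see~\cite{SST22} for a faster one and~\cite{Sku23} for a survey.

\paragraph{Nash flows over time and their efficiency.}
Koch and Skutella~\cite{KS11} described the equilibria of the deterministic queuing model
by static flows called thin flows with resetting, and they began the study of their
efficiency. Cominetti, Correa, and Larr\'e~\cite{CCL15} proved existence. Olver, Sering,
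and Vargas Koch~\cite{OSV21} proved that arrival times are unique for one source and one
sink with constant inflow. In that setting, a little control suffices to make an
equilibrium efficient. Bhaskar, Fleischer, and Anshelevich~\cite{BFA15} showed that
suitably reduced capacities bring the makespan within a factor $e/(e-1)$ of the optimum.
Correa, Cristi, and Oosterwijk~\cite{CCO22b} obtained the same factor by reducing only the
rate at which users enter.

Sering and Skutella~\cite{SS18} extended Nash flows over time to several sources and
sinks; see also~\cite{Ser20}. Their key step is to separate a user's position in a global
priority order from the time at which the user enters the network. They fix one order, in
which the destinations are mixed in proportion to the demands, and construct an equilibrium
by means of a super sink. This construction says nothing about efficiency. For $m$ sinks,
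one can apply~\cite{CCO22b} to one sink after another and lose a factor $O(m)$. We are not
aware of a better guarantee in the literature.

\paragraph{Our contribution.}
We treat the priority order of~\cite{SS18}, together with the release times, as the
planner's decision. The network is left unchanged, and the choice of source and route stays
with the users. As in~\cite{SS18}, every directed cycle has positive transit time. Let $T$
be the time horizon of a quickest transshipment and $d_{\min}$ the smallest demand share.
Our main result, Theorem~\ref{thm:main}, gives a schedule for which every Nash flow over
time has makespan at most
\[
  (12+3\ln N)\,T,\qquad\text{where } N=\min\{m^2,\;1+\log_2(1/d_{\min})\}.
\]
The factor is always $O(\log m)$, and it is $O(\log\log m)$ if the demands differ by
factors polynomial in $m$. If the sinks are at positive distance from the sources, it
follows that selfish users can reproduce the arrivals of \emph{any} centrally planned flow,
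at all sinks and all times, with a slowdown of $O(\log m)$
(Corollary~\ref{cor:imitate}).

The proof bounds the queues by an entropy of the schedule. Such a bound only controls an
average over the sinks, and a small sink may finish much later than the average. We
therefore use a fixed point to find an order in which all favored sinks finish last, so that
their average is the makespan. This step does not give an efficient algorithm. An explicit
feedback rule achieves the factor $O(\log^2 m)$ (Theorem~\ref{thm:feedback}).

Two lower bounds show which freedoms are needed. With the proportional order
of~\cite{SS18}, the factor can be $m/2$, and $\Omega(\log m/\log\log m)$ for equal
demands. This holds even if the planner sets the release times and reduces capacities
(Theorem~\ref{thm:proportional}), so the instruments of~\cite{BFA15,CCO22b} fail for several
sinks and reordering gains an exponential. If users are tied to $n$ prescribed sources, the
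factor can be $\Omega(\sqrt n)$ for every schedule, already with one sink
(Theorem~\ref{thm:tied}). We do not know whether the factor in Theorem~\ref{thm:main} can be
replaced by a constant.

The use of an entropy in first-in-first-out fluid networks goes back to
Bramson~\cite{Bra96}, who studied fixed routes. The quantity that we bound is the
capacity-weighted sum of waiting times, which is part of the potential function of
Cominetti, Correa, and Olver~\cite{CCO22a}.

\paragraph{Outline.}
Section~\ref{sec:settings} compares the settings informally, and
Section~\ref{sec:dynamics} gives the definitions. Section~\ref{sec:given} analyzes the
equilibrium of a given schedule. Section~\ref{sec:choose} constructs good schedules, and
Section~\ref{sec:lower} contains the lower bounds.

\section{Settings for Releasing Selfish Users}\label{sec:settings}

In the setting of~\cite{SS18}, all particles are ready at time zero. Each of them is split
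among the sinks in the same proportions, and each part may use any source. Every sink is
thus served until the very end. This hurts small sinks. A narrow shortcut that is essential
for a small sink is also attractive to the users of a large one. They fill its queue until
it is no faster than their own long road. The small sink inherits this delay and passes it
on to a still smaller one.

In our setting the planner may change the mix of destinations along the line and may hold
particles back. The example suggests serving small sinks first, but the demands alone do not
tell which sinks are small. A large sink can be replaced by many sinks of unit demand behind
a common node. Moreover, every sink that is moved forward creates queues for those behind it.
We give each sink a weight and serve all unfinished sinks in proportion to their weights. The
right weights depend on the whole network.

In a third setting every user is tied to a source, as in the evacuation of a city to one safe
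place, and the planner staggers the departures. For centrally planned flows, this is the time
reversal of a problem with one source and many sinks. For selfish users we will see that it
is much harder to control.

\section{Flow Dynamics}\label{sec:dynamics}

We are given a directed graph with transit times $\tau_e\ge0$ and capacities $\nu_e>0$,
sources $s_1,\dots,s_n$ with inflow rates $r_1,\dots,r_n>0$, and sinks $t_1,\dots,t_m$ with
demands $b_1,\dots,b_m>0$. We add a node $s$ and arcs $ss_i$ of transit time $0$ and capacity
$r_i$. The queue of such an arc is the line in front of $s_i$. Let $G=(V,E)$ be the resulting
graph. We assume that all nodes are reachable from $s$ and that all directed cycles have
positive transit time. We write $b(J)=\sum_{j\in J}b_j$, $B=\sum_jb_j$, and
$\bmin=\min_jb_j$, so that $d_{\min}=\bmin/B$. Finally, $a^+=\max\{a,0\}$.

\paragraph{Centrally planned flows.}
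A \emph{flow over time} consists of measurable inflow rates $f_e\colon\R\to[0,\nu_e]$ that
vanish outside a bounded subset of $[0,\infty)$. With $F_e(\theta)=\int_{-\infty}^\theta f_e$,
we require that the excess
\[
  \ex_v(\theta)=\sum_{e\in\delta^-(v)}F_e(\theta-\tau_e)-\sum_{e\in\delta^+(v)}F_e(\theta)
\]
is nonnegative for all $v\ne s$ and all $\theta$. Flow may thus be stored at nodes. A time
horizon $T$ is \emph{feasible} if some flow over time has $\ex_{t_j}(\theta)\ge b_j$ for all
$j$ and all $\theta\ge T$. A quickest transshipment attains the least feasible horizon.

\paragraph{Schedules.}
Following~\cite{SS18}, we identify particles with real numbers $\phi$, ordered by priority.

\begin{definition}[Schedule]
A \emph{schedule} on $[0,M]$ consists of nondecreasing Lipschitz functions
$\rho,D_1,\dots,D_m\colon[0,M]\to[0,\infty)$ with $\sum_jD_j(\phi)=\phi$. It is
\emph{regular} if these functions are piecewise linear with finitely many pieces and $\rho$
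is strictly increasing. It \emph{serves the demands} if $D_j(M)=b_j$ for all $j$.
\end{definition}

Particle $\phi$ is released at $s$ at time $\rho(\phi)$, and $D_j(\phi)$ units of the flow in
$[0,\phi]$ are bound for $t_j$. The model of~\cite{SS18} has $\rho\equiv0$ and the
\emph{proportional order} $D_j(\phi)=b_j\phi/B$.

\paragraph{Nash flows over time.}
Let $\ell_v(\phi)$ be the earliest time at which particle $\phi$ can reach $v$, and let
$x_e(\phi)$ be the amount of flow in $[0,\phi]$ that uses $e$. For $e=uv$ we put
\[
  \sigma_e=\ell_v-\ell_u-\tau_e\qquad\text{and}\qquad q_e=\sigma_e^+ .
\]
Arc $e$ is \emph{active} for $\phi$ if $\sigma_e(\phi)\ge0$, and \emph{resetting} if
$\sigma_e(\phi)>0$. The active arcs form an acyclic graph, because cycles have positive
transit time.

\begin{definition}[Nash flow over time]\label{def:nash}
A \emph{Nash flow over time} for a schedule consists of nondecreasing Lipschitz functions
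$(x_e)_{e\in E}$ and $(\ell_v)_{v\in V}$ on $[0,M]$ with the following properties.
\begin{itemize}
\item[(N1)] We have $x(0)=0$. The static flow $x(\phi)$ has net inflow $D_j(\phi)$ at $t_j$
and conserves flow at all other nodes except $s$.
\item[(N2)] We have $\ell_s=\rho$ and $q_e(0)=0$ for all $e$. For every $\phi$, every node
$v\ne s$ is entered by an active arc.
\item[(N3)] For all $e=uv$ and almost all $\phi$ we have $x'_e\le\nu_e\ell'_v$, with equality
if $\sigma_e>0$, and we have $x'_e=0$ if $\sigma_e<0$.
\end{itemize}
\end{definition}

This is the usual description of an equilibrium by its labels and underlying static flows;
compare~\cite[Lemma~2, Theorem~4, and Appendix~A.2]{SS18}. Indeed, (N3) gives
$\nu_eq'_e=x'_e-\nu_e\ell'_u$ where $q_e>0$, and $\nu_eq'_e=(x'_e-\nu_e\ell'_u)^+$ where
$q_e=0$. Hence $q_e(\phi)$ is the waiting time in the point queue of $e$ for a particle that
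enters at time $\ell_u(\phi)$. Then (N2) is the Bellman equation
$\ell_v=\min_{e=uv}(\ell_u+\tau_e+q_e)$, and (N3) says that only fastest routes are used.

If the schedule serves the demands, let $\phi_j$ be the least $\phi$ with $D_j(\phi)=b_j$. The
\emph{completion time} of $t_j$ is $C_j=\ell_{t_j}(\phi_j)$, and the \emph{makespan} is
$\max_jC_j$.

For a regular schedule, the following holds for every $e=uv$ and almost all $\phi$:
\begin{equation}\label{eq:basic}
  \sigma_e=0\;\Rightarrow\;\ell'_u=\ell'_v\text{ and }q'_e=0,
  \qquad\qquad
  x'_e>0\;\Rightarrow\;\ell'_u>0\text{ and }\ell'_v>0 .
\end{equation}
The first part holds because a Lipschitz function has derivative zero almost everywhere on a
level set. The second follows from (N3), since either $u=s$ or some arc entering $u$ carries
flow in $x'$.

\section{Nash Flows over Time for a Given Schedule}\label{sec:given}

We first make sure that a schedule determines its outcome.

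\begin{theorem}\label{thm:unique}
Every regular schedule has a Nash flow over time, and all its Nash flows over time have the
same labels $\ell$.
\end{theorem}

Existence follows by extending with thin flows, as in~\cite{CCL15,SS18}. Uniqueness extends
the theorem of~\cite{OSV21} to a changing mix of destinations, where queues may remain in front
of sinks that are no longer served. The idea is to compare an arbitrary equilibrium with a thin
flow through a relative entropy. This yields a nonnegative function that starts at zero and
cannot increase. [Proof in Appendix~\ref{ap:unique}.]

\paragraph{The queue volume.}
Our upper bounds come from two estimates of
\[
  Q(\phi)=\sum_{e\in E}\nu_e\,q_e(\phi),
\]
the total volume of the queues that particle $\phi$ would meet. It may exceed $\phi$, since
different queues are inspected at different times. The first estimate says that late sinks
force a large queue volume.

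\begin{lemma}\label{lem:cut}
Let $T$ be feasible for the demands $b$. Consider a Nash flow over time for any schedule, which
need not serve these demands. If $c\ge1$ and $\ell_{t_j}(\phi)-\rho(\phi)\ge cT$ for all
$j\in J$, then $Q(\phi)\ge c\cdot b(J)$.
\end{lemma}

The labels, scaled by $1/c$, form a cut over time that the centrally planned flow has to cross.
[Proof in Appendix~\ref{ap:cut}.] The second estimate says that the queue volume grows only
logarithmically with the release rates.

\begin{lemma}\label{lem:entropy}
Consider a Nash flow over time for a regular schedule, a particle $\phi$, and numbers
$H,R_1,\dots,R_m>0$. Suppose that, for all $j$ and almost all $\psi\le\phi$ with
$D'_j(\psi)>0$, we have $\ell_{t_j}(\psi)\le H$ and $D'_j(\psi)\le R_j\,\rho'(\psi)$. Then
\[
  Q(\phi)\le\sum_{j:\,D_j(\phi)>0}D_j(\phi)\,\ln\frac{H R_j}{D_j(\phi)} .
\]
\end{lemma}

A growing queue spreads the particles that pass it over a longer period. The logarithms of these
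spreading factors add up along each route, and the total is limited because the particles arrive
by time $H$. [Proof in Appendix~\ref{ap:entropy}.]

\section{Choosing the Schedule}\label{sec:choose}

Throughout this section, $T$ is a feasible time horizon and
$N=\min\{m^2,\,1+\log_2(B/\bmin)\}$.

\paragraph{Release times.}
We choose a list $a_1,\dots,a_p$ of volumes. If $N=m^2$, it consists of the $m$ numbers $2mb_j$.
Otherwise it consists of the numbers $B/2^i$ for $i=0,\dots,\lfloor\log_2(B/\bmin)\rfloor$. We set
\begin{equation}\label{eq:rho}
  \rho(\phi)=\frac Tp\sum_{i=1}^p\min\Bigl\{1,\frac{\phi}{a_i}\Bigr\}
  \qquad\text{for }\phi\in[0,B].
\end{equation}
Each volume in the list thus gets the same share of the release period. We have $\rho\le T$, and
$\rho$ is strictly increasing because some $a_i$ is at least $B$.

\paragraph{Weighted orders.}
Let $\varepsilon=\frac12(\bmin/B)^2$, which is less than $1/m$, and let
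\[
  \Delta=\Bigl\{w\in\R^m : \textstyle\sum_jw_j=1\text{ and }w_j\ge\varepsilon\text{ for all }j\Bigr\}.
\]
For $w\in\Delta$ we fill the line in stages $z\ge0$. Sink $t_j$ receives places at rate $w_j$
until its demand is exhausted at stage $z_j=b_j/w_j$. That is,
\begin{equation}\label{eq:order}
  W(z)=\sum_j\min\{b_j,w_jz\}\qquad\text{and}\qquad D_j(W(z))=\min\{b_j,w_jz\}.
\end{equation}
Together with~\eqref{eq:rho}, this defines a regular schedule that serves the demands, and
$\phi_j=W(z_j)$. By Theorem~\ref{thm:unique}, its completion times $C_j(w)$ are well defined.

\begin{lemma}\label{lem:fixed}
There is a $w\in\Delta$ such that $C_j(w)=\max_iC_i(w)$ for every $j$ with $w_j>\varepsilon$.
\end{lemma}

The completion times depend continuously on $w$. We apply Kakutani's theorem to the map that
gives all spare weight to the sinks that finish last. [Proof in Appendix~\ref{ap:fixed}.]

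Next we need a stage at which the finished sinks make up half of the released flow, while the
release has so far been reasonably even.

\begin{lemma}\label{lem:stage}
For every $w\in\Delta$ there is a stage $z^*>0$ such that $\phi^*=W(z^*)$ and
$J=\{j: z_j\le z^*\}$ satisfy the following.
\begin{enumerate}
\item We have $b(J)\ge\phi^*/2$, and $w_j>\varepsilon$ for all $j\in J$.
\item For all $j$, we have $D'_j\le(4Nw_jz^*/T)\,\rho'$ almost everywhere on $[0,\phi^*]$.
\item We have $\sum_{j\in J}b_j\ln(z^*/z_j)\le\phi^*$.
\end{enumerate}
\end{lemma}

Any maximizer of $W(z)/\sqrt z$ will do. [Proof in Appendix~\ref{ap:stage}.] We can now prove the
main result.

\begin{theorem}\label{thm:main}
Let $T$ be a feasible time horizon. There is a regular schedule serving the demands for which
every Nash flow over time has makespan at most $(12+3\ln N)\,T$, where
$N=\min\{m^2,\,1+\log_2(1/d_{\min})\}$.
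\end{theorem}

\begin{proof}
Take $w$ from Lemma~\ref{lem:fixed}, and take $z^*$, $\phi^*$, and $J$ from
Lemma~\ref{lem:stage}. Write the makespan as $cT$. We may assume $c\ge2$.

Every $j\in J$ has $w_j>\varepsilon$ and $\phi_j\le\phi^*$. Hence
$\ell_{t_j}(\phi^*)\ge C_j(w)=cT$. Since $\rho\le T$, Lemma~\ref{lem:cut} gives
\[
  Q(\phi^*)\ge(c-1)\,b(J)\ge(c-1)\,\phi^*/2 .
\]
On the other hand, no particle arrives after time $cT$. So Lemma~\ref{lem:entropy} applies with
$H=cT$ and $R_j=4Nw_jz^*/T$. The ratio $w_jz^*/D_j(\phi^*)$ equals $z^*/z_j$ for $j\in J$ and
equals $1$ otherwise. Therefore
\[
  Q(\phi^*)\le\phi^*\ln(4Nc)+\sum_{j\in J}b_j\ln\frac{z^*}{z_j}
  \le\phi^*\bigl(\ln(4Nc)+1\bigr).
\]
The two estimates imply $c\le3+2\ln(4N)+2\ln c$. With $\ln c\le c/6+\ln6-1$ we obtain
$\frac23c\le1+2\ln24+2\ln N$, and so $c\le12+3\ln N$.
\end{proof}

\paragraph{Other objectives.}
Schedules can be run one after another, each starting when all flow of the previous one has
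arrived. Since the network is then empty, they do not interact. For a flow over time $f$, let
$A_j(\theta)=\inf_{\vartheta\ge\theta}\ex_{t_j}(\vartheta)$ be the amount that it has delivered
to $t_j$ by time $\theta$.

\begin{corollary}\label{cor:imitate}
Suppose that all sinks have positive distance from $s$, and let $f$ be any flow over time. There
is a finite sequence of regular schedules whose Nash flows over time, run one after another,
deliver at least $A_j(\theta)$ units to $t_j$ by time $(48+24\ln m)\,\theta$, for all $j$ and all
$\theta\ge0$.
\end{corollary}

This follows by doubling the time horizon. [Proof in Appendix~\ref{ap:imitate}.] In particular,
the factor $O(\log m)$ also holds for total arrival time and for individual deadlines at the sinks.

\paragraph{A feedback rule.}
The following rule needs no fixed point. The planner knows the demands and $T$, and observes the
arrival times $\ell_{t_j}(\phi)$ for the particle that is about to be released. These depend only
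on earlier particles.

Let $m\ge2$ and $c=11+8\ln m$. Sink $t_j$ belongs to class $i$ if $m^i\le b_j/\bmin<m^{i+1}$. We
first serve the even classes and then the odd ones, in rounds of length $cT$. Times are measured
from the start of the round. In each round, we go through the classes of the current parity that
still have unfinished sinks, in increasing order, and treat each of them as follows.
\begin{itemize}
\item The class gets a slot of length $T/m$. Each of its unfinished sinks is served at the
constant rate that would release its remaining demand during the slot.
\item As soon as $\ell_{t_j}\ge cT$, sink $t_j$ is suspended until the next round. If all
unfinished sinks of the class are suspended, the slot ends at once.
\end{itemize}

\begin{theorem}\label{thm:feedback}
For $m\ge2$ and feasible $T$, the feedback rule serves the demands with makespan at most
$2\lceil2\log_2m\rceil\,(11+8\ln m)\,T$.
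\end{theorem}

By Lemmas~\ref{lem:cut} and~\ref{lem:entropy}, every round halves the demand of the unfinished
sinks in all classes of the current parity at once. [Proof in Appendix~\ref{ap:feedback}.]

\section{Fixed Orders and Fixed Sources}\label{sec:lower}

We now show that the guarantee of Theorem~\ref{thm:main} is lost if the planner cannot reorder the
particles.

\begin{theorem}\label{thm:proportional}
For every $m$ there is an instance with one source, $m$ sinks, and feasible horizon $2$ in which
every Nash flow over time with the proportional order has makespan at least $m$. For infinitely
many $m$ there is an instance with $m$ equal demands and feasible horizon $2$ in which this makespan
is $\Omega(\log m/\log\log m)$. Both bounds hold for all release functions $\rho$ and remain valid
if capacities are reduced.
\end{theorem}

The instance is the chain of shortcuts sketched in Section~\ref{sec:settings}. Each sink needs its
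own long arc for almost all particles. Hence all long arcs are active for some common particle.
[Proof in Appendix~\ref{ap:proportional}.]

Finally, suppose that $b_i$ units of flow are tied to source $s_i$ and that there is a single sink
$t$. The planner chooses measurable rates, bounded by $r_i$, at which these units enter. In an
equilibrium, almost every particle takes a fastest route from its own source, as in~\cite{CCL15}.

\begin{theorem}\label{thm:tied}
For every $n$ there is an instance with particles tied to $n$ sources and with one sink in which a
centrally planned flow finishes by time $2$, while every equilibrium, for every choice of entry
rates, has makespan at least $\sqrt{n/2}$.
\end{theorem}

Here users of a large source can get ahead of users of a small source who left up to one time unit
earlier. Sources that send flow in the same unit interval are therefore served one after another.
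[Proof in Appendix~\ref{ap:tied}.]

\section{Conclusion and Outlook}

When users may choose their source, the order and the times of their release are enough to bring
Nash flows over time within a factor $O(\log m)$ of a quickest transshipment, and within
$O(\log\log m)$ for comparable demands. We have no superconstant lower bound for the best schedule
in this setting, so the true factor remains to be determined. We also do not know whether the
weights of Lemma~\ref{lem:fixed} can be approximated efficiently, or whether a feedback rule can
match Theorem~\ref{thm:main}. For users tied to their sources, there is a gap between
Theorem~\ref{thm:tied} and the factor $O(n)$ obtained by emptying one source at a time.

\appendix

\section{Additional Lemmas}

\subsection{Thin flows with demands}

The following lemma restates results of~\cite{SS18}.

\begin{lemma}\label{lem:thin}
Let $E^*\subseteq E'\subseteq E$, where $(V,E')$ is acyclic and contains a path from $s$ to every
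node. Let $r>0$, and let $d_1,\dots,d_m\ge0$ sum to $1$. There are a static flow $y$ on $E'$ that
sends $d_j$ units from $s$ to each $t_j$, and labels $\lambda\in\R^V_{\ge0}$ with $\lambda_s=1/r$,
such that:
\begin{itemize}
\item[(T1)] $y_e\le\nu_e\lambda_v$ for $e=uv\in E'$, with equality if $e\in E^*$ or
$\lambda_v>\lambda_u$;
\item[(T2)] $y_e=0$ if $e=uv\in E'\setminus E^*$ and $\lambda_v<\lambda_u$;
\item[(T3)] every $v\ne s$ is entered by an arc $e=uv\in E'$ with $e\in E^*$ or
$\lambda_v\ge\lambda_u$.
\end{itemize}
\end{lemma}

\begin{proof}
Regard $s$ as the only source, with inflow rate $r$. Attach the super sink
of~\cite[Section~5]{SS18} to the sinks with $d_j>0$, and declare the new arcs active.
By~\cite[Theorem~5]{SS18} there is a thin flow with resetting on $E^*$, and
by~\cite[Lemma~11]{SS18} its restriction $(y,\lambda)$ to $G$ sends $d_j$ units to $t_j$. Being a
thin flow means the following. Assign to $e=uv\in E'$ the value $y_e/\nu_e$ if $e\in E^*$, and
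$\max\{\lambda_u,y_e/\nu_e\}$ otherwise. Then $\lambda_s=1/r$, every other $\lambda_v$ is the least
value of an arc entering $v$, and every entering arc with $y_e>0$ attains it. Properties (T1)--(T3)
follow directly.
\end{proof}

\subsection{Limits of Nash flows over time}

\begin{lemma}\label{lem:limit}
All Nash flows over time for regular schedules with a given release function $\rho$ have a common
Lipschitz constant. If regular schedules $(\rho,D^k)$ converge uniformly to $(\rho,D)$, then any
sequence of corresponding Nash flows over time has a subsequence that converges uniformly to a Nash
flow over time for $(\rho,D)$.
\end{lemma}

\begin{proof}
Almost everywhere, $x'$ is an acyclic flow of value $1$, so $x'_e\le1$. Every $v\ne s$ is entered by
an active arc $e=uv$. By (N3) and~\eqref{eq:basic}, we have $\ell'_v=x'_e/\nu_e$ or
$\ell'_v=\ell'_u$. Induction along the active arcs gives $\ell'_v\le\max\{\rho',\max_e1/\nu_e\}$.

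The labels at $\phi=0$ equal $\rho(0)$ plus the distances from $s$. So the Arzel\`a--Ascoli theorem
gives a convergent subsequence. Conditions (N1) and (N2) pass to the limit. Condition (N3) says that
$\nu_e\ell_v-x_e$ is nondecreasing, that it is locally constant where $\sigma_e>0$, and that $x_e$ is
locally constant where $\sigma_e<0$. These properties also pass to uniform limits.
\end{proof}

\section{Proofs}

We use the function $g(a,b)=a\ln(a/b)-a+b$ for $a,b>0$, extended by $g(0,b)=b$ for $b\ge0$. It is
nonnegative, and it vanishes only if $a=b$. A product of $x'_e$ or $D'_j$ with a logarithm is read as
zero if the first factor is zero. Otherwise the logarithms below are finite by~\eqref{eq:basic}.

\subsection{Proof of Theorem~\ref{thm:unique}}\label{ap:unique}

\begin{proof}
Consider a Nash flow over time on $[0,\phi_0]$ with $\phi_0<M$. Let $E'$ and $E^*$ be the active and
the resetting arcs for $\phi_0$. Let $1/r$ and $d_j$ be the right derivatives of $\rho$ and $D_j$ at
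$\phi_0$. Take $(y,\lambda)$ from Lemma~\ref{lem:thin}.

\medskip\noindent\emph{Existence.}
Extend $x$ and $\ell$ linearly with slopes $y$ and $\lambda$. On a short interval, the schedule is
linear and every nonzero $\sigma_e(\phi_0)$ keeps its sign. For $e=uv\in E'\setminus E^*$, the sign of
$\sigma_e$ becomes that of $\lambda_v-\lambda_u$. So (T1)--(T3) show that the extension is a Nash flow
over time.

On $[0,0]$, the labels $\rho(0)+\operatorname{dist}(s,v)$ are the only ones that satisfy (N2). Let
$\bar\phi$ be the supremum of all $\phi\le M$ for which a Nash flow over time on $[0,\phi]$ exists.
Lemma~\ref{lem:limit}, a diagonal argument, and continuous extension give one on $[0,\bar\phi]$. By
the extension step, $\bar\phi=M$.

\medskip\noindent\emph{Uniqueness.}
We show that every Nash flow over time $(x,\ell)$ with the given labels at $\phi_0$ satisfies
$\ell'=\lambda$ almost everywhere on some interval $I=[\phi_0,\phi_1]$ with $\phi_1>\phi_0$. Then the
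largest initial interval on which the labels of two Nash flows agree must be $[0,M]$. Choose $I$ such
that the schedule is linear on $I$ and every nonzero $\sigma_e(\phi_0)$ keeps its sign. All statements
about derivatives hold almost everywhere on $I$.

Let $U$ be the set of nodes from which a sink with $d_j>0$ can be reached in $E'$, and let $E_U$ be
the set of arcs of $E'$ with head in $U$. Both $y$ and $x'$ are flows in the acyclic graph $(V,E')$,
so they vanish outside $E_U$. We claim that $\lambda>0$ on $U$. If $\lambda_u=0$, then $u\ne s$, and
$y$ has no inflow at $u$ by (T1). So $u$ has no demand and no outflow, and (T1) gives $\lambda_v=0$
for all $uv\in E'$. Hence no sink with $d_j>0$ is reachable from $u$.

For $v\in U$ let $h_v=\ell'_v/\lambda_v$, so that $h_s=1$. For $e=uv\in E_U$ let
$\kappa_e=\lambda_v/\lambda_u$ and $p_e=y_e/\lambda_v\in[0,\nu_e]$, and define
\[
  Z_e=x'_e\ln\frac{h_v}{h_u}-y_e(h_v-h_u)
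     =x'_e\ln\frac{\ell'_v}{\kappa_e\ell'_u}-p_e(\ell'_v-\kappa_e\ell'_u).
\]
Since $x'$ and $y$ meet the same demands,
\begin{equation}\label{eq:Zsum}
  \sum_{e\in E_U}Z_e=\sum_{j:\,d_j>0}d_j\,(\ln h_{t_j}-h_{t_j}+1)\le0 .
\end{equation}
Put $P_e=0$ for $e\in E^*$ and $P_e=\nu_eq_e-p_e\sigma_e$ otherwise. Then $P_e\ge0$ and
$P_e(\phi_0)=0$. Let $S_e=Z_e-P'_e$. For $e\in E^*$ we have $x'_e=\nu_e\ell'_v$ and $p_e=\nu_e$, so
$S_e=\nu_e\,g(\ell'_v,\kappa_e\ell'_u)$. For $e\notin E^*$, (T1) and (T2) give
$p_e(\kappa_e-1)=\nu_e(\kappa_e-1)^+$, and therefore
\[
  S_e=x'_e\ln\frac{\ell'_v}{\kappa_e\ell'_u}+\nu_e(\kappa_e-1)^+\ell'_u-\nu_eq'_e
  =\begin{cases}
    \nu_e\,g(\ell'_v,\kappa_e\ell'_u)+\nu_e(1-\kappa_e)^+\ell'_u & \text{if }\sigma_e>0,\\
    \nu_e(\kappa_e-1)^+\ell'_u-x'_e\ln\kappa_e & \text{if }\sigma_e=0,\\
    \nu_e(\kappa_e-1)^+\ell'_u & \text{if }\sigma_e<0 .
  \end{cases}
\]
All these expressions are nonnegative. In the middle case this uses $x'_e\le\nu_e\ell'_u$ and
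$\ln\kappa_e\le\kappa_e-1$. By~\eqref{eq:Zsum}, we have $\sum_eP'_e\le-\sum_eS_e$. As $\sum_eP_e$ is
nonnegative and starts at zero, every $S_e$ vanishes.

We now prove $\ell'_v=\lambda_v$ by induction along a topological order of $(V,E')$. This is true for
$s$. Let $v\ne s$, and consider the arcs of $E'$ that enter $v$.

\smallskip\noindent\textbf{Case 1:} One of them, $e=uv$, lies in $E^*$. If $v\in U$, then $S_e=0$ gives
$\ell'_v=\kappa_e\ell'_u=\lambda_v$. If $v\notin U$, then $x'_e=y_e=0$, and so $\ell'_v=0=\lambda_v$.

\smallskip\noindent\textbf{Case 2:} None lies in $E^*$, and one of them, $e=uv$, has
$\lambda_v>\lambda_u$. Then $y_e>0$ by (T1), so $e\in E_U$. Since $\kappa_e>1$ and
$\ell'_u=\lambda_u>0$, we would have $S_e>0$ wherever $\sigma_e\le0$. Hence $\sigma_e>0$ almost
everywhere, and $S_e=0$ gives $\ell'_v=\kappa_e\ell'_u=\lambda_v$.

\smallskip\noindent\textbf{Case 3:} None lies in $E^*$, and all of them have $\lambda_v\le\lambda_u$.
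By (T3), we have $\lambda_v=\min_{uv\in E'}\lambda_u$. Let $e=uv\in E'$. Wherever $\sigma_e>0$, we have
$\ell'_v=\kappa_e\ell'_u\le\ell'_u$ if $v\in U$, and $\ell'_v=x'_e/\nu_e=0$ if $v\notin U$. So
$\sigma_e$ does not increase while it is positive, and thus $\sigma_e\le0$ on $I$. Now (N2) gives
\[
  \ell_v(\phi)=\min_{e=uv\in E'}\bigl(\ell_u(\phi)+\tau_e\bigr)
  =\ell_v(\phi_0)+(\phi-\phi_0)\lambda_v .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cut}}\label{ap:cut}

\begin{proof}
We use the standard estimate for cuts over time; see, e.g.,~\cite{Sku23}. Let
$\alpha_v=(\ell_v(\phi)-\rho(\phi))/c$. Then $\alpha_s=0$, and $\alpha_{t_j}\ge T$ for $j\in J$. Since
$c\ge1$, every arc $e=uv$ satisfies $\alpha_v-\alpha_u-\tau_e\le q_e(\phi)/c$. Take a flow over time
that shows the feasibility of $T$. No arc enters $s$, and $F_e(0)=0$. Hence
\[
  b(J)\le\sum_{v\ne s}\ex_v(\alpha_v)
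  =\sum_{e=uv}\bigl(F_e(\alpha_v-\tau_e)-F_e(\alpha_u)\bigr)
  \le\sum_{e=uv}\nu_e(\alpha_v-\alpha_u-\tau_e)^+\le\frac{Q(\phi)}c .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:entropy}}\label{ap:entropy}

\begin{proof}
Every arc $e=uv$ satisfies $\nu_eq'_e\le x'_e\ln(\ell'_v/\ell'_u)$ almost everywhere. Indeed, if
$\sigma_e>0$, the right side minus the left side is $\nu_e\,g(\ell'_v,\ell'_u)$. If $\sigma_e\le0$, both
sides vanish by (N3) and~\eqref{eq:basic}. Summing over all arcs and using (N1), we get
\[
  Q'\le\sum_jD'_j\,\ln\frac{\ell'_{t_j}}{\rho'} .
\]
Fix $j$ with $\bar D_j:=D_j(\phi)>0$. Where $D'_j>0$, we have
\[
  \frac{\ell'_{t_j}}{\rho'}\le\frac{R_j\,\ell'_{t_j}}{D'_j}
  =\frac{HR_j}{\bar D_j}\cdot\frac{\bar D_j\,\ell'_{t_j}}{H\,D'_j}.
\]
We apply $\ln a\le a-1$ to the last factor and obtain
\[
  D'_j\ln\frac{\ell'_{t_j}}{\rho'}
  \le D'_j\ln\frac{HR_j}{\bar D_j}+\frac{\bar D_j}{H}\,\ell'_{t_j}-D'_j .
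\]
Now integrate over the set of $\psi\le\phi$ with $D'_j(\psi)>0$. The nondecreasing function
$\ell_{t_j}$ takes values in $[0,H]$ there, so the integral of $\ell'_{t_j}$ is at most $H$. The last
two terms therefore contribute at most zero. The claim follows since $Q(0)=0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:fixed}}\label{ap:fixed}

\begin{proof}
Let $w^k\to w$ in $\Delta$, and denote the functions~\eqref{eq:order} for $w^k$ by $W^k$ and $D^k_j$.
For $\phi\in[0,B]$ choose $z^k\le B/\varepsilon$ with $W^k(z^k)=\phi$. Every limit point $z$ of this
sequence has $W(z)=\phi$. Hence $D^k_j(\phi)\to D_j(\phi)$. The convergence is uniform, because all
these functions are $1$-Lipschitz. By Lemma~\ref{lem:limit} and Theorem~\ref{thm:unique}, the labels
converge uniformly as well. Since $\phi_j=W(b_j/w_j)$ is continuous in $w$, so is $C_j$.

Let $\Gamma(w)$ be the set of all $\tilde w\in\Delta$ with $\tilde w_j=\varepsilon$ whenever
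$C_j(w)<\max_iC_i(w)$. This set is nonempty and convex. The graph of $\Gamma$ is closed because the
$C_j$ are continuous. As $\Delta$ is nonempty, compact, and convex, Kakutani's theorem~\cite{Kak41}
gives a $w\in\Gamma(w)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:stage}}\label{ap:stage}

\begin{proof}
The function $W$ is concave and piecewise linear, with $W(z)=z$ for $z\le\bmin$ and $W\le B$. So
$W(z)/\sqrt z$ attains its maximum over $z>0$ at some $z^*$. Then
\begin{equation}\label{eq:sqrt}
  W(z)\le\phi^*\sqrt{z/z^*}\qquad\text{for all }z\ge0,
\end{equation}
with equality at $z^*$. Comparing one-sided derivatives at $z^*$ gives
\begin{equation}\label{eq:slopes}
  W'(z^*-)\ge\frac{\phi^*}{2z^*}\ge W'(z^*+)=\sum_{j\notin J}w_j .
\end{equation}

(i) We have $\phi^*=b(J)+z^*\sum_{j\notin J}w_j$. So~\eqref{eq:slopes} implies $b(J)\ge\phi^*/2$.
Inequality~\eqref{eq:sqrt} at $z=\bmin$ gives $z^*\le B^2/\bmin$. Hence
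$w_j\ge b_j/z^*\ge2\varepsilon$ for all $j\in J$.

(ii) By~\eqref{eq:order}, \eqref{eq:slopes}, and concavity, we have $D'_j\le2w_jz^*/\phi^*$ almost
everywhere on $[0,\phi^*]$. It remains to show that $\rho'\ge T/(2N\phi^*)$ there.
By~\eqref{eq:rho}, it suffices to find an entry $a_i$ of the list with $a_i\ge\phi^*$ and
$p\,a_i\le2N\phi^*$.

Suppose that $N=m^2$, and let $b_j$ be the largest demand in $J$. Then
$b_j\le\phi^*\le2b(J)\le2mb_j$, so the entry $2mb_j$ works. Otherwise $p\le N$. Since
$\bmin\le b(J)\le\phi^*\le B$, the list then has an entry in $[\phi^*,2\phi^*)$, which works.

(iii) For all but finitely many $z$ we have $\sum_{j:\,z_j\le z}b_j=W(z)-zW'(z)$.
With~\eqref{eq:sqrt}, this gives
\[
  \sum_{j\in J}b_j\ln\frac{z^*}{z_j}=\int_0^{z^*}\frac{W(z)-zW'(z)}{z}\diff z
  \le2\phi^*-\phi^*=\phi^* .\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:imitate}}\label{ap:imitate}

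\begin{proof}
Let $\delta>0$ be the least distance from $s$ to a sink, so that $A_j(\delta)=0$ for all $j$. For
$i\ge0$, batch $i$ has the demands $A_j(2^{i+1}\delta)-A_j(2^i\delta)$, where sinks of demand zero are
omitted. Only finitely many batches are nonempty, and $f$ shows that $2^{i+1}\delta$ is feasible for
batch $i$.

Let $\gamma=12+6\ln m$. By Theorem~\ref{thm:main}, batch $i$ can be served in time
$\gamma\,2^{i+1}\delta$. If we run the batches in increasing order, batches $0,\dots,i$ have arrived by
time $\gamma\,2^{i+2}\delta$. For $\theta\in(2^i\delta,2^{i+1}\delta]$, they bring at least
$A_j(\theta)$ units to $t_j$, and $\gamma\,2^{i+2}\delta\le4\gamma\theta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:feedback}}\label{ap:feedback}

\begin{proof}
A round has at most $m$ slots and at most $m$ suspensions. It is therefore a regular schedule with
$\rho\le T$, and its labels are determined by Theorem~\ref{thm:unique}. All flow released in the round
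arrives by time $cT$, so the next round starts with an empty network.

Fix a round and a class $i$ that gets a slot in it. Let $Y$ be the sum of the original demands $b_j$
over the sinks of this class that are unfinished when the round begins. Then $Y\ge m^i\bmin$. The sinks
served earlier in the round belong to classes at most $i-2$. Their total demand is less than
$m\cdot m^{i-1}\bmin\le Y$.

Let $\phi$ be the volume released in the round up to the end of the slot of class $i$. We apply
Lemma~\ref{lem:entropy} with $H=cT$ and $R_j=mb_j/T$. The function $a\mapsto a\ln(cmb_j/a)$ is
increasing on $(0,b_j]$, so $Q(\phi)\le2Y\ln(cm)$.

Let $J$ be the set of sinks of class $i$ that remain unfinished. They were suspended, so
$\ell_{t_j}(\phi)\ge cT$ for $j\in J$. Lemma~\ref{lem:cut} gives $(c-1)\,b(J)\le Q(\phi)$. From
$\ln c\le c/8+\ln8-1$ and $4\ln m=(c-11)/2$ we get $4\ln(cm)\le c-1$. Hence $b(J)\le Y/2$.

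Initially $Y<m^{i+2}\bmin$. After $\lceil2\log_2m\rceil$ rounds this sum is below $m^i\bmin$, so no
sink of the class is unfinished. This holds for all classes of the current parity simultaneously.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:proportional}}\label{ap:proportional}

\begin{proof}
Let $k\ge1$ and $b_i=(k^2+1)^{k-i}$ for $i=1,\dots,k$. Put $B_i=\sum_{j>i}b_j$, so that
$B_i<b_i/k^2$. The network has a source $v_0$ with inflow rate $B$ and sinks $v_1,\dots,v_k$ with
demands $b_1,\dots,b_k$. From $v_{i-1}$ to $v_i$ there is a long arc with transit time $1$ and capacity
$b_i$. For $i<k$ there is also a short arc with transit time $0$ and capacity $B_i$.

For each $i$, send flow at rate $b_i$ during $[0,1]$ along short arcs to $v_{i-1}$ and then along the
long arc to $v_i$. This shows that the horizon $2$ is feasible.

Now consider a Nash flow over time with the proportional order, for any $\rho$ and any reduced
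capacities. Suppose that its makespan is less than $k$. Then $\ell_{v_i}(B)<k$ for $i=1,\dots,k$. By
(N3), the short arc into $v_i$ carries at most $kB_i<b_i/k$ units in total. Almost everywhere, the two
arcs into $v_i$ together carry at least $b_i/B$ in $x'$. So the set of $\phi$ for which $x'$ vanishes on
the long arc into $v_i$ has measure less than $B/k$. Consequently, for a set of particles of positive
measure, all $k$ long arcs carry flow and are active. For such a particle $\ell_{v_k}(\phi)\ge k$, a
contradiction. Taking $k=m$ proves the first claim.

For the second claim, replace sink $v_i$ by $b_i$ sinks of demand $1$. Each is attached to $v_i$ by an
arc with transit time $0$ and capacity $1$. The horizon $2$ remains feasible. The new arcs carry flow
for almost all $\phi$, so $\ell_{v_i}(B)$ is still at most the makespan, and the argument above applies.
There are now $m=B$ sinks, with $2^{k-1}\le m\le(k^2+1)^k$. Hence $k=\Omega(\log m/\log\log m)$.
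\end{proof}

\subsection{Proof of Theorem~\ref{thm:tied}}\label{ap:tied}

\begin{proof}
Let $b_i=r_i=(2n+1)^{n-i}$, so that $\sum_{j>i}b_j<b_i/(2n)$. For each $i$ there is a node $v_i$ and an
arc $v_it$ with transit time $0$ and capacity $b_i$. Source $s_i$ has an arc to $v_i$ with transit time
$1$, and an arc to every $v_j$ with $j>i$ with transit time $0$. The arcs leaving $s_i$ have capacity
$b_i$, so they never have a queue. We call $s_iv_it$ the \emph{own route} of $s_i$. If each source uses
its own route at rate $b_i$, all flow arrives by time $2$.

Consider an equilibrium with makespan $H$. We may assume $H\le n$. The arcs $v_jt$ with $j>i$ then carry
less than $b_i/2$ units in total. So at least $b_i/2$ units of $s_i$ take their own route, and they enter
during $[0,H-1]$. This period is covered by $\lceil H-1\rceil\le H$ intervals of length $1$. Hence there
is an interval $I$ of length $1$ with
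\begin{equation}\label{eq:window}
  \sum_i\frac{\mu_i}{b_i}\ge\frac n{2H},
\end{equation}
where $\mu_i$ is the amount that enters the own route of $s_i$ during $I$.

For each $i$ with $\mu_i>0$, let $\alpha_i,\beta_i\in I$ be the essential infimum and supremum of the
entry times of this flow. Let $L_i(\theta)$ be the time at which a particle leaves the arc $v_it$ if it
enters that arc at time $\theta$. The function $L_i$ is continuous and nondecreasing. The $\mu_i$ units
reach $t$ during
\[
  I_i=[L_i(\alpha_i+1),\,L_i(\beta_i+1)]\subseteq[0,H],
\]
and the capacity of $v_it$ forces $I_i$ to have length at least $\mu_i/b_i$.

Let $i<j$ with $\mu_i,\mu_j>0$. Particles on the own route of $s_i$ gain nothing by going through $v_j$.
By continuity, $L_i(\beta_i+1)\le L_j(\beta_i)$. Since $I$ has length $1$, we have
$\beta_i\le\alpha_j+1$, and so $L_i(\beta_i+1)\le L_j(\alpha_j+1)$. The intervals $I_i$ therefore have
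disjoint interiors. With~\eqref{eq:window} we obtain $n/(2H)\le H$, that is, $H\ge\sqrt{n/2}$.
\end{proof}

\end{document}
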